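# Linear Transformers are Recoverable at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of what is known about in-context learning in linear transformers comes from inspecting their weights. Whether the weights can be inferred from the model's behavior has been understood only for one layer, or for single-head stacks without skip connections. We answer this question for multi-head linear transformers with skip connections and any number of layers. First, we prove that a generic network is determined by its input-output map, up to permuting and rescaling the heads within each layer. This gives the exact dimension of the function space. Second, we give an algorithm that exactly recovers a randomly perturbed network from finite-precision queries with one context token. Its bit complexity is polynomial in both width and depth, although the network computes a polynomial of exponential degree. Both results use the fact that a linear transformer applies one data-dependent matrix to all of its tokens.

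## 1 Introduction

Transformers (Vaswani et al., 2017) can solve new tasks from examples placed in the prompt. A common way to study this ability is to remove the softmax, train the resulting linear transformer, and read an algorithm off its weights. This approach has uncovered gradient descent (von Oswald et al., 2023), preconditioning (Ahn et al., 2023), and momentum with noise-dependent rescaling (Vladymyrov et al., 2024).

Such findings raise an inverse problem. Does the behavior of a deep linear transformer determine its layers? If so, can they be found efficiently?

Two special cases are known. Henry et al. (2025) characterized which weights give the same function in deep linear attention with one head and no skip connections, and left those two features for future work. Yau et al. (2025) showed that one multi-head layer can be learned in polynomial time by regression on monomials. A network with $L$ layers has degree $3^L$, so that method takes exponential time even at constant width.

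In this paper, we answer both questions at every depth. Our starting point is the observation of Vladymyrov et al. (2024) that all tokens undergo the same linear map, which is built up layer by layer. They used this map to interpret known weights. We use it to find unknown ones, since it can be measured by varying the query token.

The map is a product with one factor per layer, and so is its determinant. We prove that the factors of the determinant are generically irreducible and have distinct degrees. Unique factorization then identifies the layers and their order.

The determinant is too large to write down, so efficient recovery needs a further idea. When a large token enters a layer, the skip connection of that layer matters much more than those of all later layers. We turn this gap into linear equations for the layer. We then use the layers already recovered to design a prompt that reaches a prescribed size at the next one. This keeps the required precision polynomial in the depth.

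To our knowledge, these are the first identifiability theorem and the first polynomial-time recovery algorithm for linear transformers with skip connections and arbitrary depth.

## 2 Preliminaries

This section describes the model, the assumptions on its weights, and the access given to the learner. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J$ for the Jacobian.

### 2.1 Linear transformers and their implicit matrix

A prompt consists of context tokens $e_1,\dots,e_n\in\mathbb R^D$ and a query token $q\in\mathbb R^D$. There are $L$ layers, each with $H\ge1$ heads of dimension $r\ge2$, where $D=Hr$. The case $H=1$ is a single head with full matrices. A head has parameters
$$P=W_PW_V,\qquad Q=W_K^\top W_Q,\qquad W_P^\top,W_V,W_K,W_Q\in\mathbb R^{r\times D}.$$
We call the entries of the $W$ matrices the *weights*. Layer $l$ updates every token $e$, including the query, by
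$$e\leftarrow e+\sum_{h=1}^H\sum_{j=1}^n (e_j^\top Q^l_he)\,P^l_he_j .$$
As in Vladymyrov et al. (2024), only context tokens are attended to. The output is the final query token, a vector in $\mathbb R^D$.

For symmetric $G$, define the *layer map*
$$T_l(G)=\sum_{h=1}^H P_h^l\,G\,Q_h^l .$$
The next lemma is a matrix form of Theorem 4.1 and Lemma 4.3 of Vladymyrov et al. (2024).

**Lemma 2.1.** *Let $G_0=G=\sum_je_je_j^\top$, and define*
$$N_l=I+T_l(G_{l-1}),\qquad G_l=N_lG_{l-1}N_l^\top,\qquad M(G)=N_L\cdots N_1. \tag{1}$$
*Then the output is $M(G)q$. The entries of $N_l$ are polynomials in $G$ of degree at most $3^{l-1}$, and $N_l=I+T_l(G)+(\text{terms of degree at least }2)$.*

Indeed, if the context entering layer $l$ has Gram matrix $G_{l-1}$, the layer multiplies every token by $N_l$. The claims follow by induction.

One example will be used throughout. Split the coordinates into $H$ blocks of size $r$, and let $\Pi_h$ be the projector onto block $h$. The *block layer* has $P_h=Q_h=\Pi_h$.

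### 2.2 Generic vs. smoothed weights

Some assumption on the weights is necessary. Take nonzero vectors $a\perp u$ and a layer whose only nonzero head is $P=c\,ua^\top$, $Q=aa^\top$. This layer preserves $a^\top e$ for every token. Two such layers with coefficients $c_1,c_2$ therefore act as one with coefficient $c_1+c_2$, and the two coefficients cannot be recovered.

A property holds for *generic* weights if it holds outside the zero set of some nonzero polynomial.

For the algorithm, we use smoothed analysis (Spielman and Teng, 2004). The weights are *$(\rho,B)$-smooth*, for $0<\rho\le1$, if:

- they are independent multiples of $2^{-B}$ in $[-1,1]$;
- each lies in any given interval of length $t\ge2^{-B}$ with probability at most $t/\rho$.

For example, start from arbitrary weights in $[-\frac12,\frac12]$, add independent uniform noise from $[-\rho,\rho]$ with $\rho\le\frac12$, and round to $B$ bits.

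### 2.3 Query model

The learner knows $D,H,L,\rho,B$. It submits a prompt with dyadic rational entries and an integer $b$. It receives the output with relative Euclidean error at most $2^{-b}$, and the error may be adversarial.

Answers are floating-point vectors with $b+O(\log D)$ mantissa bits per coordinate and an exponent written in binary. The exponent has polynomially many bits, because the network has degree at most $3^L$. Running time counts bit operations, including those needed to write prompts and read answers.

## 3 Related work

**Linear transformers as optimizers.** Von Oswald et al. (2023), Ahn et al. (2023) and Vladymyrov et al. (2024) describe what particular weights compute. We take the architecture and Lemma 2.1 from the last of these papers, which does not consider the inverse problem.

**Identifiability of attention.** The closest result to Theorem 4.1 is that of Henry et al. (2025). They also use unique factorization, applied to a homogeneous single-head network. Konda (2026a) treats normalized single-head stacks without skip connections, and Konda (2026b) treats LLaMA-style decoders of any depth. Those results concern normalized attention and do not cover the model studied here.

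**Learning and extracting attention.** Yau et al. (2025) learn one linear attention layer from random examples. For softmax attention, query algorithms are known for one head (Bhattamishra et al., 2026) and for one multi-head layer (Kim and Kim, 2026; Wang et al., 2026). Recent attacks address multilayer softmax transformers (arXiv:2612.10685, 2612.28787, 2612.45023). The latter two use prompts on which the heads of all layers appear, to leading order, in a single sum. For linear attention that sum is $\sum_lT_l$. It lies in a space whose dimension does not grow with $L$, so it cannot determine an arbitrarily deep network. Recovering layers one at a time is a familiar strategy for ReLU networks (Carlini et al., 2020).

**Polynomial decomposition.** The principle that the leading coefficients of a composition reveal its inner factor is classical in one variable (Kozen and Landau, 1989). Faugère and Perret (2009) study several variables. These algorithms take the expanded polynomial as input, which in our setting has exponential size.

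## 4 Linear transformers determine their own layers

We first show that a generic network has essentially one implementation among all networks of at most its depth.

**Theorem 4.1.** *Fix $L,H\ge1$ and $r\ge2$, and take a linear transformer with generic weights. Suppose a second linear transformer of width $D$ has at most $L$ layers, with any number of heads of any rank. If the two agree on all prompts with $D$ context tokens, then the second has exactly $L$ layers and $T'_l=T_l$ for every $l$.*

*If the second network has at most $H$ heads of dimension $r$ per layer, then after permuting heads within layers, $(P',Q')=(\lambda P,Q/\lambda)$ for each head, with a scalar $\lambda\neq0$ depending on the head.*

The second network need not be generic. Some bound on its depth is needed, since the example of Section 2.2 with $c_2=-c_1$ can be appended to any network.

The theorem also holds in the sequence-to-sequence setting of Henry et al. (2025). There the output on a token matrix $E$ is $M(EE^\top)E$, and invertible $E$ again reveal $M$.

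**Corollary 4.2.** *For $n\ge D$, the set of functions computed by the architecture has dimension $L(4D^2-2Dr-H)$.*

The proof has two ingredients. The first separates the layers.

**Lemma 4.3.** *For generic weights and every $l$, the polynomial $\chi_l(G)=\det N_l$ is irreducible over $\mathbb C$ and has degree exactly $D\,3^{l-1}$.*

Thus $\det M$ has one irreducible factor per layer, and the degree of a factor gives the position of its layer. The second ingredient separates the heads.

**Lemma 4.4.** *There is a nonzero integer polynomial of degree $\mathrm{poly}(D)$ in the weights of one layer with the following property. Wherever it does not vanish, the layer map determines its $H$ heads of dimension $r$ up to permutation and rescaling. For rational weights, the heads can then be computed from the layer map in polynomial time.*

## 5 Power of a single large token

We now turn to efficient recovery.

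**Theorem 5.1.** *There are a polynomial $p$ and a randomized algorithm with the following property. Let $s\ge D+L+\log_2(1/\rho)$ be an integer, and let the weights be $(\rho,B)$-smooth with $B\ge p(s)$. With probability at least $1-2^{-s}$ over the weights and its own coins, the algorithm returns $T_1,\dots,T_L$ exactly, and returns the heads of each layer up to permutation and rescaling.*

*It makes $O(LD^6)$ queries, each with one context token. Its running time and the precision it requests are $\mathrm{poly}(s,B)$.*

With one context token $z$, all the Gram matrices in (1) have rank at most one. We have $G_l=y_ly_l^\top$, where
$$y_0=z,\qquad y_l=f_l(y_{l-1}),\qquad f_l(y)=y+C_l(y),\qquad C_l(y)=T_l(yy^\top)y .$$
Let $M_{\ge l}(y)$ be the product $N_L\cdots N_l$ when the token entering layer $l$ is $y$. Then
$$\Phi_l(y):=M_{\ge l}(y)\,y=(f_L\circ\cdots\circ f_l)(y).$$
Letting $q$ range over a basis measures $M_{\ge1}(z)$ with $D$ queries.

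### 5.1 Understanding large tokens: one layer stands out

Without skip connections, $\Phi_l$ would be homogeneous of degree $3^{L-l+1}$. By Euler's identity, the *defect*
$$d_l=3^{L-l+1}J\Phi_l(y_{l-1})^{-1}\Phi_l(y_{l-1})-y_{l-1}$$
would then vanish. Set $d_{L+1}=0$. When the Jacobians are invertible, the chain rule gives
$$Jf_l(y_{l-1})(y_{l-1}+d_l)=3(y_l+d_{l+1}).$$
Since $C_l$ is a cubic form, $Jf_l(y_{l-1})y_{l-1}=3y_l-2y_{l-1}$. Subtracting,
$$\big(I+JC_l(y_{l-1})\big)\,d_l=2y_{l-1}+3d_{l+1}. \tag{2}$$

Suppose $y_{l-1}=Rx$ with $R$ large. The next token has size about $R^3$, which makes $d_{l+1}$ negligible in (2). So $Rd_l$ is close to
$$v(x)=2\,JC_l(x)^{-1}x,$$
a vector that depends on layer $l$ alone.

The cubic $C_l$ sees only the symmetric parts of the matrices $Q_h^l$. The remaining information comes from the implicit matrix. After scaling, $M_{\ge l}(Rx)$ is close to a matrix of rank $H$ with the same kernel as $T_l(xx^\top)$. Let $\Xi(x)$ be the orthogonal projector onto this kernel. Appendix A.6 proves both approximations with error bounds.

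Now let $X$ be an unknown linear map from symmetric matrices to matrices, and put $C_X(y)=X(yy^\top)y$. The equations
$$JC_X(x)\,v(x)=2x,\qquad X(xx^\top)\,\Xi(x)=0 \tag{3}$$
are linear in $X$, and $X=T_l$ satisfies them. To prove that they typically have no other solution, it will be enough to check one layer.

**Lemma 5.2.** *For the block layer, the equations (3), imposed at all $x$ with no zero block, have exactly one solution.*

### 5.2 Understanding deeper layers: steering the prompt

A prompt of size $R$ reaches layer $l$ with size about $R^{3^{l-1}}$. Measuring the defect there would take exponentially many bits. We need a prompt that reaches layer $l$ with size about $R$.

We find one by bisection along a line, using the layers already recovered. We also show that those layers can be inverted near the point found, on a neighborhood whose relative size does not shrink as $R$ grows.

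**Lemma 5.3.** *There is $\delta\ge2^{-\mathrm{poly}(s)}$, independent of $R$ and $B$, with the following property. Assume the setting of Theorem 5.1, let $R\ge2^{\mathrm{poly}(s)}$ be a power of two, and let $T_1,\dots,T_{l-1}$ be given. A randomized procedure, using only these maps, outputs a ball $\mathcal B$ of radius $\delta$. With probability at least $1-2^{-4s}$:*

1. *$\mathcal B\subset\{x:\frac18\le|x|\le1\}$.*
2. *For any dyadic $x\in\mathcal B$ and any $b$, one can compute $M_{\ge l}(Rx')$ with relative error $2^{-b}$, for some $x'$ with $|x'-x|\le2^{-b}$, using $D$ queries.*

*All computations take time polynomial in $s$, $B$, $\log R$, $b$ and the bit length of $x$.*

The full algorithm repeats four steps for $l=1,\dots,L$.

1. Find the ball $\mathcal B$ and draw $\nu=D^3(D+1)/2$ random points in it.
2. At each point, estimate $v(x)$ by finite differences and $\Xi(x)$ from the measured matrix.
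3. Solve (3) by least squares.
4. Round the solution to multiples of $2^{-4B}$.

Rounding returns $T_l$ exactly, so errors do not accumulate across layers. Lemma 4.4 then gives the heads.

## 6 Conclusions

The input-output map of a generic linear transformer determines its layers, their order and their heads. For smoothed weights, all of these can be recovered in time polynomial in width and depth. The implicit matrix is central to both results: its determinant separates the layers, and its behavior on large tokens exposes them one at a time.

Our results have limitations. They use the whole output token, whereas in-context regression usually reads one coordinate. The algorithm needs chosen prompts, finely discretized weights, and a precision that is polynomial but far above that of standard hardware. We have not run experiments. Recovery from scalar predictions or from random prompts remains open.

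## References

K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. ICML, 2026.

N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

J.-C. Faugère, L. Perret. An efficient algorithm for decomposing multivariate polynomials and its applications to cryptography. J. Symbolic Computation, 2009.

N. W. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention: identifiability and dimension. ICLR, 2025.

S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.

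D. Kozen, S. Landau. Polynomial decomposition algorithms. J. Symbolic Computation, 1989.

D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. NeurIPS, 2024.

J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.

S. Wang, H. Lei, L. Wei, Q. Liu, K. Hu, M. Wang. Cryptanalytic extraction of multi-head softmax attention models. IACR ePrint 2026/1678.

M. Yau, E. Akyürek, J. Mao, J. B. Tenenbaum, S. Jegelka, J. Andreas. Learning linear attention in polynomial time. NeurIPS, 2025.

*Extracting parameters from deep transformers.* arXiv:2612.10685.

*Black-box parameter recovery of multilayer transformers in FP16: attack on Pythia-14M.* arXiv:2612.28787.

*Cryptanalytic extraction of multi-layer mixture-of-experts transformers.* arXiv:2612.45023.

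## A Proofs from Sections 4 and 5

### A.1 Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Let $k_l=D\,3^{l-1}\ge2$. By Lemma 2.1, $\deg\chi_l\le k_l$.

A polynomial of degree at most $k_l$ is irreducible of degree exactly $k_l$ if and only if its homogenization to degree $k_l$ is irreducible. Reducible forms are a Zariski closed set, being a finite union of images of products of projective spaces. The coefficients of $\chi_l$ are polynomials in the weights. So it suffices to give one network with the stated property for each $l$.

Use the block layer before layer $l$. In layer $l$, take $P_h=S\Pi_h$ and $Q_h=\Pi_h$, where $S$ is the cyclic shift of all $D$ coordinates. Restrict to $G=\mathrm{diag}(t_1,\dots,t_D)$.

Each block layer acts on the diagonal by $t\mapsto t(1+t)^2$, an instance of the GD$^{++}$ eigenvalue recursion in Vladymyrov et al. (2024). Hence $G_{l-1}=\mathrm{diag}(g(t_i))$, where $g$ is monic of degree $3^{l-1}$ and has a simple zero at $0$. Therefore
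$$\chi_l=\det\big(I+S\,\mathrm{diag}(g(t_i))\big)=1+(-1)^{D-1}\prod_{i=1}^Dg(t_i).$$

View this as a polynomial in $t_1$ over $\mathbb C[t_2,\dots,t_D]$. Its constant coefficient is $1$. All other coefficients are divisible by $t_2$, and the leading one is not divisible by $t_2^2$. Eisenstein's criterion, applied to the reversed polynomial, shows that it is irreducible.

The restriction has the full degree $k_l$. Any factorization of the unrestricted $\chi_l$ would thus restrict to a factorization with the same degrees. So $\chi_l$ is irreducible too. ∎

*Proof of Lemma 4.4.* Place the matrices $W_{P,h}$ side by side to form $U$, and stack the $W_{Q,h}$ to form $Y$. Both are $D\times D$, and
$$T(G)=U\,\mathrm{diag}_h\big(W_{V,h}GW_{K,h}^\top\big)\,Y .$$
Suppose $T(I)$ is invertible. Then so are $U$, $Y$ and all the diagonal blocks at $G=I$. In particular, every $P_h$ and $Q_h$ has rank $r$.

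Let $\mathcal C$ be the algebra of matrices that commute with $T(G)\,\mathrm{adj}\,T(I)$ for all symmetric $G$. It contains the $H$ idempotents $\Omega_h=U\Pi_hU^{-1}$. We require that $\det T(I)\ne0$ and $\dim\mathcal C\le H$. This is the nonvanishing of $\det T(I)$ times a sum of squares of minors, an integer polynomial of degree $\mathrm{poly}(D)$.

For the block layer, $T(I)=I$ and $T(G)$ ranges over all symmetric block-diagonal matrices. Then $\mathcal C$ is the span of the $\Pi_h$, so the polynomial is not identically zero.

Under our requirement, $\mathcal C=\mathrm{span}(\Omega_h)\cong\mathbb R^H$. Any other representation of $T$ by $H$ heads of dimension $r$, allowing zero heads, gives in the same way $H$ nonzero idempotents in $\mathcal C$ with pairwise products zero. These must be the $\Omega_h$ in some order. Since $\Omega_hT(G)=P_hGQ_h$, the map of each head is determined.

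Choose $q$ with $Q_hq\ne0$. The coordinates of
$$\Omega_hT(zz^\top)q=(z^\top Q_hq)\,P_hz$$
are quadratic forms in $z$. Their greatest common divisor is $z^\top Q_hq$, because $\operatorname{rank}P_h\ge2$. This determines $P_h$ up to a scalar, and then $Q_h$ up to the inverse scalar.

For rational weights, these steps require solving linear systems, simultaneously diagonalizing commuting rational matrices with rational eigenvalues, and taking gcds of quadratic forms. Each takes polynomial time. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

*Proof.* Pad the second network with zero layers to depth $L$, and mark its quantities with primes. Prompts with $D$ context tokens realize every positive definite $G$, so $M=M'$ as polynomial matrices. Thus $\prod_l\chi_l=\prod_l\chi'_l$. Since $\deg\chi'_l\le k_l=\deg\chi_l$, every $\chi'_l$ has degree exactly $k_l$. In particular, no padding was used.

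We prove $N'_l=N_l$ by induction on $l$. Cancelling the earlier factors, which are invertible over the field of rational functions, gives
$$AN_l=A'N'_l,\qquad A=N_L\cdots N_{l+1},\quad A'=N'_L\cdots N'_{l+1}.$$
So $\chi'_l$ is a divisor of $\chi_l\cdots\chi_L$ of degree $k_l$. The factors of this product are irreducible, and all but the first have degree greater than $k_l$. Both $\chi_l$ and $\chi'_l$ equal $1$ at $G=0$, so $\chi'_l=\chi_l$. It follows that $\det A'=\det A$, which is coprime to $\chi_l$.

Multiplying by adjugates on both sides gives
$$\det(A')\,N'_l\,\mathrm{adj}(N_l)=\chi_l\,\mathrm{adj}(A')A .$$
Hence $\chi_l$ divides every entry of $N'_l\,\mathrm{adj}(N_l)$. These entries have degree at most $3^{l-1}+(D-1)3^{l-1}=k_l$, so the quotient is a constant matrix. Evaluating at $G=0$ shows that it is $I$. Therefore $N'_l=N_l$.

Comparing linear terms gives $T'_l=T_l$. Lemma 4.4 gives the statement about heads.

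For the corollary, matrices of rank $r$ form a manifold of dimension $r(2D-r)$. The network has $2LH$ such matrices, and the generic fiber of the map to functions has dimension $LH$. The image therefore has dimension $LH\big(2r(2D-r)-1\big)=L(4D^2-2Dr-H)$. ∎

### A.3 Proof of Lemma 5.2

*Proof.* Write $x_h=\Pi_hx$. For the block layer,
$$C(x)=\sum_h|x_h|^2x_h,\qquad v(x)=\frac23\sum_h\frac{x_h}{|x_h|^2},$$
and $\Xi(x)$ projects onto the orthogonal complement of $\mathrm{span}(x_1,\dots,x_H)$. Let $X$ be the difference of two solutions of (3).

By the first equation, each coordinate $\psi$ of $C_X$ is a cubic form satisfying
$$\sum_h|x_h|^{-2}\langle x_h,\nabla\psi\rangle=0 .$$
Suppose $\psi\neq0$. Then some monomial of $\psi$ has odd degree in some block $h$. Let $\psi_j$ be the part of $\psi$ of degree $j$ in that block, and take the least odd $j$ with $\psi_j\ne0$. Since $\psi_{j-2}=0$, the part of the identity of degree $j-2$ in $x_h$ reads $j\psi_j/|x_h|^2=0$. This is a contradiction, so $X(xx^\top)x=0$ identically.

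By the second equation, each row $w(x)$ of $X(xx^\top)$ lies in $\mathrm{span}(x_1,\dots,x_H)$. So $w(i)x(j)=w(j)x(i)$ for coordinates $i,j$ in the same block. As $r\ge2$, it follows that $x(i)$ divides the quadratic form $w(i)$. Hence $w=\sum_h\ell_h(x)x_h$ for linear forms $\ell_h$.

Now $\langle w,x\rangle=0$ gives $\sum_{h,h'}\ell_h(x_{h'})|x_h|^2=0$. The terms have distinct multidegrees in the blocks, so each vanishes. Thus $X(xx^\top)=0$ for all $x$, and $X=0$. ∎

### A.4 Regularity of a smoothed layer

Put $\Gamma=D^4$. For one layer, define the $D\times H$ matrices
$$V(y)=[P_1y,\dots,P_Hy],\qquad K(y)=[Q_1^\top y,\dots,Q_H^\top y],$$
and let $Z(y)=I_H+K(y)^\top V(y)$. Then $T(yy^\top)=V(y)K(y)^\top$ and $\det(I+T(yy^\top))=\det Z(y)$.

Weights in $[-1,1]$ give $\|P_h\|,\|Q_h\|\le Dr$. Hence $\|V(y)\|\,\|K(y')\|\le\Gamma|y||y'|$. Also $C$ and its first two derivatives at $y$ are bounded by $\Gamma|y|^3$, $3\Gamma|y|^2$ and $6\Gamma|y|$.

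We use an elementary quantitative form of the Schwartz–Zippel lemma.

**Lemma A.1.** *Let $F$ be a real polynomial in $m$ variables, of degree at most $k$, with a coefficient of magnitude at least $c$. Let $0<\eta\le1$. Let $w_1,\dots,w_m\in[-1,1]$ be independent, each lying in any given interval of length $2\eta$ with probability at most $\zeta$. Then $|F(w)|\ge c(\eta/3)^{mk}$ with probability at least $1-mk\zeta$.*

*Proof.* For $m=1$, write $F=c_0\prod_j(w-\alpha_j)$, so that $c\le|c_0|\prod_j(1+|\alpha_j|)$. With probability at least $1-k\zeta$, every $|w-\alpha_j|$ is at least $\eta$. In that case
$$1+|\alpha_j|\le2+|w-\alpha_j|\le(3/\eta)|w-\alpha_j|,$$
which gives the bound.

For general $m$, view $F$ as a polynomial in $w_2,\dots,w_m$ over $\mathbb R[w_1]$. Apply the univariate bound to a coefficient polynomial that contains the large coefficient, and induct. ∎

**Lemma A.2.** *There is a polynomial $\pi$ with positive integer coefficients such that the following holds. Let $\beta\le2^{-s}$ and $\varepsilon=\beta^{\pi(D)}$, and suppose $2^{-B}\le\varepsilon$. Fix a vector $y$, a unit vector $x$, and a $D\times H$ matrix $U$ with orthonormal columns. With probability at least $1-\beta$, a smoothed layer satisfies:*

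- *(a) $|f(y)|\ge\varepsilon|y|^3$;*
- *(b) $\sigma_{\min}(Jf(y))\ge\varepsilon(1+|y|^2)$ and $\sigma_{\min}(Z(y))\ge\varepsilon(1+|y|^2)$;*
- *(c) $\sigma_{\min}(JC(x))\ge\varepsilon$ and $\sigma_{\min}(T(xx^\top)U)\ge\varepsilon$.*

*Proof.* Parts (a) and (b) are trivial when $y=0$, so assume $y\ne0$. Consider five polynomials in the $4D^2$ weights of the layer:
$$\frac{\langle f(y),y\rangle}{|y|^4},\quad \det\frac{Jf(y)}{1+|y|^2},\quad \det\frac{Z(y)}{1+|y|^2},\quad \det JC(x),\quad \det\big(U^\top T(xx^\top)U\big).$$
Each has degree at most $4D$. We claim that each is at least $H^{-D}$ for some weights in $[-1,1]$.

For the first three, rotate the block layer so that $|\Pi_hy|^2=|y|^2/H$ for all $h$. Then
$$\langle C(y),y\rangle=|y|^4/H,\qquad JC(y)\succeq(|y|^2/H)I,\qquad Z(y)=(1+|y|^2/H)I_H.$$
For the fourth, do the same with $x$. For the fifth, take $P_h=u_hx^\top$ and $Q_h=xu_h^\top$, where $u_h$ are the columns of $U$. Then $T(xx^\top)=UU^\top$.

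Each polynomial therefore has a coefficient of magnitude at least $2^{-\mathrm{poly}(D)}$. Apply Lemma A.1 with $m=4D^2$, $k=4D$ and $\eta=\rho\beta/(10mk)\ge\beta^{O(1)}$. With probability at least $1-\beta$, all five have magnitude at least $\beta^{\mathrm{poly}(D)}$.

The matrices inside the determinants have norm at most $3\Gamma$. Their least singular values are thus at least $|\det|/(3\Gamma)^{D}$. Taking $\pi$ large enough completes the proof. ∎

### A.5 Proof of Lemma 5.3

*Proof.* Define, in this order,
$$\beta=2^{-6s},\qquad \varepsilon_1=\beta^{\pi(D)},\qquad a=16/\varepsilon_1,\qquad \Lambda=100a\Gamma.$$
Let $\Delta$ be the power of two in $(\Lambda^{-L}/8,\Lambda^{-L}/4]$, and put
$$\varepsilon_2=(\beta\Delta)^{\pi(D)},\qquad \mu=\tfrac14(\varepsilon_2/\Gamma)^L,\qquad r_0=\tfrac12\mu\Lambda^{-3L},\qquad \delta=\tfrac18\mu r_0 .$$
All these numbers lie between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$. None depends on $R$ or $B$. We assume $2^{-B}\le\varepsilon_2$ and $R\ge\sqrt a$.

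**Rescaling.** Set $E_{l-1}=R$. Going backwards, let $E_{k-1}$ be the least power of two with $E_{k-1}^3\ge aE_k$. By induction,
$$\sqrt a\le E_{k-1}\le E_k,\qquad a\le E_{k-1}^3/E_k<8a.$$
For $1\le k<l$, define
$$g_k(u)=\frac{f_k(E_{k-1}u)}{E_k}=\frac{E_{k-1}}{E_k}\,u+\frac{E_{k-1}^3}{E_k}\,C_k(u).$$
On the ball $|u|\le2$, the first and second derivatives of $g_k$ have norm at most $\Lambda$.

For $\lambda\in[0,1]$, let $u_0(\lambda)=(\lambda,0,\dots,0)$ and $u_k=g_k(u_{k-1})$. The prompt $z=E_0u_0$ then produces the tokens $y_k=E_ku_k$. Put
$$\gamma(\lambda)=\max_{0\le k<l}|u_k(\lambda)|.$$
This function is continuous, with $\gamma(0)=0$ and $\gamma(1)\ge1$. Call the multiples of $\Delta$ in $[0,1]$ *grid points*. Draw a level $\tau$ uniformly from the multiples of $\Delta^2$ in $[\frac12,1)$.

**Three good events.**

(i) *Whenever $\gamma(\lambda)=\tau$, we have $|u_{l-1}(\lambda)|=\tau$.*

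For $k\le l-2$, the polynomial $|u_k(\lambda)|^2-\tau^2$ is nonzero at $\lambda=0$ and has at most $2\cdot3^k$ roots. These roots do not depend on layer $k+1$. So, except with probability $3^L\beta$ in total, Lemma A.2(a) holds with $\varepsilon_1$ for layer $k+1$ at all the corresponding tokens $y_k$. At each root we then have $|u_{k+1}|\ge\varepsilon_1a\tau^3\ge2$, so $\gamma\neq\tau$. This gives (i).

(ii) *For every grid point and every $1\le k<l$, layer $k$ satisfies Lemma A.2(b) at $y_{k-1}$ with $\varepsilon_2$.*

The token $y_{k-1}$ does not depend on layer $k$. There are $1/\Delta$ nonzero grid points, so (ii) fails with probability at most $L\beta$.

(iii) *Every grid point has $|\gamma(\lambda)-\tau|\ge\Delta^2/2$.*

Each nonzero grid point excludes at most one of the $1/(2\Delta^2)$ levels. So (iii) fails with probability at most $2\Delta\le2\beta$.

The total failure probability is at most $(3^L+L+2)\beta\le2^{-4s}$. Assume from now on that all three events hold.

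**Bisection.** At a grid point, we can decide whether $\gamma<\tau$ in polynomial time. Compute $u_0,u_1,\dots$ with error below $\Delta^2/2$, and stop if a computed norm exceeds $\tau$. Until then the iterates stay in $|u|\le2$, so rounding errors grow by a factor of at most $\Lambda$ per layer. By (iii), the decision is correct.

Bisection finds a grid point $\lambda$ with $\gamma(\lambda)<\tau<\gamma(\lambda+\Delta)$. Between $\lambda$ and $\lambda+\Delta$ lies a point $\lambda_*$ with $\gamma(\lambda_*)=\tau$. By (i), $|u_{l-1}(\lambda_*)|=\tau$. The trajectories of $\lambda$ and $\lambda_*$ both stay in the unit ball, so their endpoints differ by at most $\Lambda^L\Delta\le\frac14$.

From now on, write $u_k=u_k(\lambda)$. We have shown the first of the following bounds, and the second follows because each $g_k$ fixes $0$ and is $\Lambda$-Lipschitz:
$$\tfrac14\le|u_{l-1}|\le1-\Delta^2,\qquad |u_k|\ge\tfrac14\Lambda^{-L}. \tag{4}$$

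**Local inversion.** Let $\Psi=g_{l-1}\circ\cdots\circ g_1$. Event (ii) and the bound $|f_k(y)|\le\Gamma|y|(1+|y|^2)$ give
$$\sigma_{\min}\big(Jg_k(u_{k-1})\big)\ge\varepsilon_2\frac{E_{k-1}}{E_k}\big(1+|y_{k-1}|^2\big)\ge\frac{\varepsilon_2}{\Gamma}\,\frac{|u_k|}{|u_{k-1}|}.$$
The product telescopes, so $\sigma_{\min}(J\Psi(u_0))\ge\mu$.

For $|w-u_0|\le r_0$, the trajectory of $w$ stays in $|u|\le2$. By the chain rule, the second derivative of $\Psi$ at $w$ is at most $L\Lambda^{2L}\le\Lambda^{3L}$. Hence
$$w\mapsto w-J\Psi(u_0)^{-1}\big(\Psi(w)-x\big)$$
is $\frac12$-Lipschitz on this ball. If $|x-u_{l-1}|\le2\delta$, it maps the ball into itself, and its fixed point is within $r_0/2$ of $u_0$. Iterating with polynomially many bits gives a dyadic $w$ in the ball such that $x'=\Psi(w)$ is within $2^{-b}$ of $x$.

Let $\mathcal B$ be a ball of radius $\delta$ with a dyadic center within $\delta$ of $u_{l-1}$. Since $2\delta\le\Delta^2\le\frac18$, claim 1 follows from (4).

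**Removing the known layers.** Use the context token $z=E_0w$, so that $Rx'$ enters layer $l$. By (4), each token $y'_k$ with $k<l$ on this trajectory satisfies
$$|y'_k-y_k|\le4\Lambda^{2L}r_0|y_k|=2\mu\Lambda^{-L}|y_k|.$$
The corresponding matrix $Z$ therefore changes by at most $6\Gamma\mu\Lambda^{-L}|y_k|^2\le\frac12\varepsilon_2|y_k|^2$. By (ii), $|\det N_k|\ge(\varepsilon_2/2)^H$ for all $1\le k<l$.

We also have $\|N_k\|\le1+4\Gamma R^2$. So $N_{l-1}\cdots N_1$ and its inverse have norm at most $2^{\mathrm{poly}(s)}R^{O(DL)}$. Both can be computed from the known layers to any polynomial number of bits.

Finally, $D$ queries measure $M(zz^\top)$, and
$$M_{\ge l}(Rx')=M(zz^\top)\,(N_{l-1}\cdots N_1)^{-1}.$$
Requesting $b+\mathrm{poly}(s)\log R$ bits gives claim 2. ∎

### A.6 Proof of Theorem 5.1

*Proof.* We analyze stage $l$ when it is given the true maps $T_1,\dots,T_{l-1}$. A union bound over the stages will finish the proof. Keep $\beta$, $\varepsilon_1$ and $\delta$ from Appendix A.5.

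Write $A\lesssim A'$ for $A\le2^{\mathrm{poly}(s)}A'$, where the polynomial does not depend on $R$, $B$ or the weights. Each induction over layers below loses a factor of $(\Gamma/\varepsilon_1)^{O(1)}$ per layer. Its total loss is therefore $\lesssim1$. We take $R\geq 2^{\mathrm{poly}(s)}$ large enough throughout, and fix it at the end.

Apply Lemma 5.3. Take the cube of side $\delta/(2D)$ concentric with $\mathcal B$. Draw $\nu=D^3(D+1)/2$ independent *targets*, uniformly from the points of $2^{-B}\mathbb Z^D$ in this cube. The targets are independent of layers $l,\dots,L$. Given the cube, their coordinates are $(\delta/(8D),B)$-smooth, provided $B\ge\mathrm{poly}(s)$.

**Step 1: the trajectory without skip connections.** Fix a target $x$. Let $x_{l-1}=x$, and let $U_{l-1}$ be a fixed $D\times H$ matrix with orthonormal columns. For $k=l,\dots,L$, define
$$c_k=|C_k(x_{k-1})|,\qquad x_k=C_k(x_{k-1})/c_k,\qquad \bar N_k=T_k(x_{k-1}x_{k-1}^\top)/c_k.$$
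Let $U_k$ be an orthonormal basis of the range of $\bar N_kU_{k-1}$.

The pair $(x_{k-1},U_{k-1})$ is independent of layer $k$, and $\frac18\le|x_{k-1}|\le1$. Apply Lemma A.2(c) to each layer in turn, and put $\varepsilon=\varepsilon_1/64$. Except with probability $\nu L\beta$, all targets and all $k$ satisfy
$$\sigma_{\min}\big(JC_k(x_{k-1})\big)\ge\varepsilon,\qquad \sigma_{\min}\big(T_k(x_{k-1}x_{k-1}^\top)U_{k-1}\big)\ge\varepsilon. \tag{5}$$
Since $3C_k(x)=JC_k(x)x$, we get $\varepsilon/24\le c_k\le\Gamma$. In particular, the recursion is well defined.

Let $\bar M=\bar N_L\cdots\bar N_l$. By (5), its $H$-th singular value is at least $(\varepsilon/\Gamma)^L$. Its rightmost factor has rank at most $H$. So $\bar M$ has rank exactly $H$, and
$$\ker\bar M=\ker T_l(xx^\top)=\ker K(x)^\top,$$
where $K$ is the matrix of Appendix A.4 for layer $l$.

**Step 2: the true trajectory.** Set $R_{l-1}=R$, $R_k=c_kR_{k-1}^3$ and $\kappa_k=R_{k-1}^{-2}$. For $R\ge24/\varepsilon$ we have $R_k\ge R_{k-1}^2$. Hence $\kappa_l=R^{-2}$, and $\kappa_k\le R^{-4}$ for $k>l$.

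Suppose the token $Ru$ enters layer $l$, and write $y_k=R_ku_k$, with $u_{l-1}=u$. Then
$$u_k=\tilde N_ku_{k-1},\qquad \tilde N_k=\big(T_k(u_{k-1}u_{k-1}^\top)+\kappa_kI\big)/c_k .$$
Define
$$\tilde M(u)=\tilde N_L\cdots\tilde N_l=(R/R_L)\,M_{\ge l}(Ru),\qquad \tilde\Phi(u)=\tilde M(u)u .$$

Take $u=x$. While $|u_{k-1}|\le2$,
$$|u_k-x_k|\le\big(12\Gamma|u_{k-1}-x_{k-1}|+2\kappa_k\big)/c_k .$$
By induction,
$$|u_k-x_k|\lesssim R^{-2},\qquad \|\tilde M(x)-\bar M\|\lesssim R^{-2}. \tag{6}$$
For large $R$, (5) and (6) give $\sigma_{\min}(JC_k(u_{k-1})+\kappa_kI)\ge\varepsilon/2$. Consequently $\|J\tilde\Phi(x)^{-1}\|\lesssim1$. They also give $1\lesssim\|\tilde M(x)\|\lesssim1$.

On a ball of radius $\gtrsim1$ around $x$, all iterates stay in $|u|\le2$. By the chain rule, the first derivative of $\tilde M$ and the first two derivatives of $\tilde\Phi$ are $\lesssim1$ there.

Put $\tilde d_k=d_k/R_{k-1}$. Identity (2) becomes
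$$\big(JC_k(u_{k-1})+\kappa_kI\big)\tilde d_k=2\kappa_ku_{k-1}+3c_k\tilde d_{k+1}.$$
Backward induction from $\tilde d_{L+1}=0$ gives $|\tilde d_{l+1}|\lesssim R^{-4}$. The case $k=l$ then gives
$$|R^2\tilde d_l-v(x)|\lesssim R^{-2},\qquad\text{where}\quad \tilde d_l=3^{L-l+1}J\tilde\Phi(x)^{-1}\tilde\Phi(x)-x. \tag{7}$$

**Step 3: measurements.** Apply Lemma 5.3 with $2^{-b}=R^{-8}$ at $x$ and at its $D$ displacements by $R^{-4}$ along the coordinate axes. For large $R$, these points lie in $\mathcal B$.

Divide all $D+1$ matrices by one power of two that is within a factor $2D$ of the norm of the first. The results are values of $c\tilde M$ with absolute error $\lesssim R^{-8}$, for a common unknown scalar $c$ with $1\lesssim c\lesssim1$. Finite differences give $cJ\tilde\Phi(x)$ with error $\lesssim R^{-4}$.

The scalar $c$ cancels in the formula for $\tilde d_l$. By (7), we obtain $v(x)$ with error $\lesssim R^{-2}$.

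Let $\hat M$ be the measured matrix at $x$, and put $\hat\Xi=(I+R\hat M^\top\hat M)^{-1}$. By the resolvent identity and (6),
$$\big\|\hat\Xi-(I+Rc^2\bar M^\top\bar M)^{-1}\big\|\le R\,\big\|\hat M^\top\hat M-c^2\bar M^\top\bar M\big\|\lesssim R^{-1}.$$
The nonzero singular values of $c\bar M$ are $\gtrsim1$, so $(I+Rc^2\bar M^\top\bar M)^{-1}$ is within $\lesssim R^{-1}$ of $\Xi(x)$. We therefore know all coefficients of (3) with error $\lesssim R^{-1}$.

**Step 4: conditioning of the linear system.** Describe $X$ by the entries of its values on the standard 0/1 basis of the symmetric matrices. There are $\nu$ such coordinates. Let $\mathcal A$ be the coefficient matrix of (3), stacked over all targets.

We have $v=2\,\mathrm{adj}(JC_l(x))\,x/\det JC_l(x)$ and $\Xi=I-K(K^\top K)^{-1}K^\top$. For each target, multiply the first group of rows by $\frac12\det JC_l(x)$ and the second by $\det(K^\top K)$. The resulting matrix $\mathcal E$ has entries that are integer polynomials of degree $\mathrm{poly}(D)$ in the targets and the weights of layer $l$.

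The polynomial $\det(\mathcal E^\top\mathcal E)$ is not identically zero. To see this, take the block layer and choose points one at a time. By Lemma 5.2, as long as the joint kernel is nonzero, some further point reduces its dimension. So $\nu$ points suffice.

Condition on the cube and apply Lemma A.1 with a suitable $\eta=2^{-\mathrm{poly}(s)}$. This is allowed for $B\ge\mathrm{poly}(s)$. Except with probability $\beta$, we get $\det(\mathcal E^\top\mathcal E)\gtrsim1$.

Since $\|\mathcal E\|\lesssim1$ and $\nu\le D^4$, it follows that $\sigma_{\min}(\mathcal E)\gtrsim1$. The row multipliers have magnitude $\lesssim1$, so $\sigma_{\min}(\mathcal A)\gtrsim1$ as well.

**Step 5: rounding.** The map $T_l$ solves the exact system, whose right-hand side is known. Let $\hat{\mathcal A}$ be the measured coefficient matrix. For large $R$, Steps 3 and 4 give $\sigma_{\min}(\hat{\mathcal A})\gtrsim1$. The least-squares solution $\hat X$ then satisfies
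$$|\hat X-T_l|=\big|\hat{\mathcal A}^{+}(\mathcal A-\hat{\mathcal A})T_l\big|\lesssim R^{-1}.$$
The coordinates of $T_l$ are multiples of $2^{-4B}$. None of the hidden factors depends on $R$, so we can fix $R=2^{4B+\mathrm{poly}(s)}$ in advance to make the error smaller than $2^{-4B-1}$. Rounding returns $T_l$ exactly.

By Lemma A.1, the polynomial of Lemma 4.4 is nonzero at the weights of layer $l$, except with probability $\beta$. When it is nonzero, we also recover the heads.

Over all stages, the failure probability is at most
$$L\big(2^{-4s}+(\nu L+2)2^{-6s}\big)\le2^{-s}.$$
The algorithm makes $L\nu(D+1)D=O(LD^6)$ queries. It performs $\mathrm{poly}(s,B)$ operations on numbers with $\mathrm{poly}(s,B)$ bits, and we stop it if it exceeds this budget. ∎
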